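Claude

*Autonomous unpublished manuscript*

PAPER

# Constant-Factor Tuning of the Product-Form Ranking SVM for Log-Concave Classes

**SUMMARY** Suehiro, Hatano and Takimoto shrink the soft margin Ranking SVM by forcing its dual variables into product form. This gives a classification SVM with a free class balance $\nu^+$, and weakens the error guarantee from $\nu$ to about $2\sqrt\nu$. We ask whether some choice of $\nu^+$ recovers the loss, and whether minimizing the optimal value, as they propose, finds it. For log-concave classes the answers are yes and no. Choosing the balance so that the two classes carry equal shares of the pairwise hinge loss minimizes that loss within a factor 26, in every dimension. With a suitable target margin, the ranking error is then $O(\alpha)$, where $\alpha$ is the error of the best linear ranker. Minimizing the optimal value gives worst-case error $(1/e+o(1))\,\alpha\ln(1/\alpha)$, and the default balance gives $\Theta(\sqrt\alpha)$. The constant-factor guarantee extends to finite samples. Without log-concavity, every choice of parameters can give $\Omega(\sqrt\alpha)$.

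***key words:*** *bipartite ranking, AUC, Ranking SVM, class-weighted SVM, log-concave distributions*

## 1. Introduction

In bipartite ranking one looks for a score that places positive instances above negative ones. The ranking error, which is one minus the AUC, is the probability that it fails on a random pair. The Ranking SVM controls this error by charging a hinge loss to every pair. Its parameter $\nu$ bounds the fraction of pairs that miss the target margin.

Suehiro, Hatano and Takimoto [19] avoid the pairs by requiring the dual variables to factor as $d_{ij}=d_i^+d_j^-$. The result, $\mathrm{OPT}_{\rm soft}(\nu^+)$, is a classification SVM in which fractions $\nu^+$ and $\nu^-=\nu/\nu^+$ of the two classes may violate the margin. Their method starts at $\nu^+=\sqrt\nu$ and moves $\nu^+$ so as to decrease the optimal value $\hat\gamma(\nu^+)$.

However, their AUC guarantee $(1-\nu^+)(1-\nu^-)$ is best at the starting point, so their analysis gives no AUC benefit for moving at all. This raises a question: *does tuning $\nu^+$ improve the ranking, and what is the right way to tune it?*

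We answer it when both classes are log-concave. This includes Gaussians with unequal covariances and uniform distributions on convex bodies. No symmetry or relation between the classes is assumed. Table 1 summarizes the answer.

**Table 1** Worst-case ranking error on log-concave classes, as the error $\alpha$ of the best linear ranker tends to zero. The remaining parameter is chosen optimally.

| Rule for the class balance | Ranking error |
|---|---|
| $\nu^+=\sqrt\nu$ | $\Theta(\sqrt\alpha)$ |
| minimize $\hat\gamma(\nu^+)$ | $(1/e+o(1))\,\alpha\ln(1/\alpha)$ |
| equal shares (Sect. 3) | at most $71\alpha$ |

The last row is our main result. An SVM is fitted at one threshold, whereas the ranking error depends on the whole ROC curve. To connect the two, we write the pairwise hinge loss as an integral over thresholds. The product-form dual solution is one slice of this integral. If that slice is the median, log-concavity carries the optimality conditions from the slice to a constant fraction of the integral. The median can be found by bisection, with one classification SVM per step.

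Several earlier results relate classification to ranking. Rudin and Schapire [17] and Ertekin and Rudin [7] prove exact equivalences for exponential losses. These rest on a factorization over pairs that the hinge loss lacks. Kotłowski et al. [10] bound the ranking error by a multiple of the balanced classification error, which can be of order $\sqrt\alpha$ even for two uniform distributions on a line. Their regret bounds, and those of Agarwal [1], compare with the best measurable score and do not cover the hinge loss. Lyu and Ying [12] bound the ranking error by a univariate hinge loss, with a factor depending on the smallest gap between scores. For Gaussian classes, the AUC-optimal direction of Su and Liu [18] belongs to the family of linear classifiers of Anderson and Bahadur [2]. We know of no earlier constant-factor comparison between a classification SVM and the best linear ranker for general log-concave classes.

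Our main tool is Grünbaum's inequality [8]. Its use to compare quantiles with tail means, as in Lemma 1, is known from the study of floating bodies [9]. Inequalities that pass from the centroid of a body to its sections are also known [13]. Lemma 4 passes in the opposite direction.

Section 2 fixes notation. Section 3 introduces the new rule and Sect. 4 proves its guarantee. Section 5 analyzes the rule of [19], and Sect. 6 gives the square-root lower bounds. Section 7 treats finite samples, and Sect. 8 concludes.

## 2. Preliminaries

Let $X^+,X^-\in\mathbb R^N$ be independent random vectors with finite means, and put $Z=(X^+-X^-)/2$. A sample corresponds to uniform distributions on $p$ positive and $n$ negative instances. Weight vectors lie in a nonempty compact convex set $K$. In [19], $K$ is the probability simplex $\mathcal P_N$, but any norm ball is also allowed. Define

$$R(w)=\Pr(w\cdot Z\le0),\qquad R_\rho(w)=\Pr(w\cdot Z<\rho),\qquad L_\rho(w)=\mathrm E(\rho-w\cdot Z)_+,$$

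and put $\alpha=\inf_KR$ and $L^*_\rho=\min_KL_\rho$. Throughout, $0<\nu<1$ unless it is produced by Lemma 2, where $\nu=1$ may occur.

**OP 1: Ranking SVM**
$$\gamma^*(\nu)=\max_{w\in K,\ \rho}\ \rho-L_\rho(w)/\nu.$$

For a weight vector $w$, bias $b$ and target margin $\rho$, write

$$U=\rho-w\cdot X^+-b,\qquad V=\rho+w\cdot X^-+b,\qquad W=U+V=2(\rho-w\cdot Z).$$

For $\nu^\pm\in(0,1]$ with $\nu^+\nu^-=\nu$, the reformulation [19, OP 9] is the following.

**OP 2: $\mathrm{OPT}_{\rm soft}(\nu^+)$**
$$\hat\gamma(\nu^+)=\sup_{w\in K,\ b,\ \rho}\ \rho-\frac{\mathrm EU_+}{2\nu^+}-\frac{\mathrm EV_+}{2\nu^-}.$$

For a real random variable $Y$, put $S_Y(t)=\Pr(Y>t)$ and $\pi_Y(t)=\mathrm E(Y-t)_+$. The mean of its top $a$-fraction is [16]

$$C_a(Y)=\inf_t\{t+\pi_Y(t)/a\}=\max\{\mathrm E[\omega Y]/a:\ 0\le\omega\le1,\ \mathrm E\omega=a\}.\tag{1}$$

Thus $\gamma^*(\nu)=-\min_KC_\nu(-w\cdot Z)$ (cf. [14]), and

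$$\hat\gamma(\nu^+)=-\tfrac12\min_KF,\qquad F(w)=C_{\nu^+}(-w\cdot X^+)+C_{\nu^-}(w\cdot X^-).$$

A *solution* of OP 2 is a minimizer of $F$. Using product weights in (1) gives $\hat\gamma(\nu^+)\ge\gamma^*(\nu)$. Since $\Pr(Y>C_a(Y))\le a$, every solution for $\nu^+=\sqrt\nu$ satisfies the bound obtained in [19]:

$$R_{\gamma^*(\nu)}(w)\le2\sqrt\nu-\nu.\tag{2}$$

A random vector is *log-concave* if it has a log-concave density on some affine subspace, possibly a point. This property is preserved by independent products, affine maps and conditioning on convex sets. We use the following standard facts, in which $X$ is a log-concave vector and $Y$ a log-concave real variable.

- **(F1)** If $A$ is convex, then $t\mapsto\Pr((X,t)\in A)$ is log-concave. Tail integrals of log-concave functions are log-concave [15]. In particular, $S_Y$ and $\pi_Y$ are log-concave, and $\pi_Y/S_Y$ is nonincreasing.
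- **(F2)** $\Pr(Y\ge\mathrm EY)\ge1/e$ [8], [11].
- **(F3)** If $Y$ has standard deviation $\sigma>0$, its density is at most $1/\sigma$ [11].
- **(F4)** If $Y\ge0$, then $\mathrm EY^k\le k!(\mathrm EY)^k$ for all integers $k\ge1$ [3].
- **(F5)** If $\mathrm EY^2=1$, then $\Pr(|Y|\le x)\le c_0x$ for all $x>0$, where $c_0$ is an absolute constant [5].

**Lemma 1.** *If $X^\pm$ are log-concave and $e\alpha<\nu<1$, then $\gamma^*(\nu)>0$.*

*Proof.* Choose $w$ with $R(w)<\nu/e$ and put $Y=-w\cdot Z$. If $Y$ is constant, it is negative. Otherwise apply (F2) to its top $\nu$-fraction, which gives $\Pr(Y\ge C_\nu(Y))\ge\nu/e>\Pr(Y\ge0)$. In both cases $C_\nu(Y)<0$. □

## 3. The Equal-Shares Rule

This section does not need log-concavity. It is convenient to index the solutions of OP 2 by a target margin $\rho$ and a class weight $\lambda\in(0,1)$.

**OP 3: $\mathrm{SVM}(\rho,\lambda)$**
$$\min_{w\in K,\ b}\ \lambda\,\mathrm EU_++(1-\lambda)\,\mathrm EV_+.$$

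The correspondence between these two parametrizations is familiar (see, e.g., [6]). We need it in the following form.

**Lemma 2.** *Let $(w,b)$ solve OP 3, with $L_\rho(w)>0$. There are functions $\omega^\pm$ of $X^\pm$ with*
$$I(U>0)\le\omega^+\le I(U\ge0),\qquad I(V>0)\le\omega^-\le I(V\ge0),$$
*such that $\nu^\pm=\mathrm E\omega^\pm$ are positive and the points $z^\pm=\mathrm E[\omega^\pm X^\pm]/\nu^\pm$ satisfy*
$$(w'-w)\cdot(z^--z^+)\ge0\qquad(w'\in K).\tag{3}$$
*Moreover, $w$ solves OP 2 with these $\nu^\pm$.*

*Proof.* The subgradient optimality conditions give weights $\omega^\pm$ in the stated ranges. The condition for $b$ is $\lambda\nu^+=(1-\lambda)\nu^-$, and this number is positive because $L_\rho(w)>0$. Dividing the condition for $w$ by it gives (3). By (1) and (3), every $w'\in K$ satisfies
$$F(w')\ge w'\cdot(z^--z^+)\ge w\cdot(z^--z^+)=\frac{\mathrm EU_+}{\nu^+}+\frac{\mathrm EV_+}{\nu^-}-2\rho\ge F(w).\qquad\square$$

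We now divide the pairwise loss between the classes. The number $W_+$ is the length of the set $\{t:-V<t<U\}$. Therefore

$$2L_\rho(w)=\mathrm EW_+=\int_{-\infty}^\infty g(t)\,dt,\qquad g(t)=S_U(t)\,S_V(-t).\tag{4}$$

Define the *shares* of the two classes by

$$B^+=\int_0^\infty g=\mathrm E(\min\{U,W\})_+,\qquad B^-=\int_{-\infty}^0g=\mathrm E(\min\{V,W\})_+.$$

If both members of a pair violate the margin, each is charged its own slack. If only one does, it is charged all of $W_+$. We call a solution of OP 3, for any $\lambda$, *centered at margin $\rho$* if $B^+=B^-$. The equal-shares rule outputs a centered solution.

**Lemma 3.** *For every $\rho$, a centered solution exists.*

*Proof.* Suppose that $L^*_\rho=0$. Then some $w$ has $U+V\le0$ almost surely. By independence, $b$ can be chosen so that $U,V\le0$ almost surely. This solution is centered.

Now suppose that $L^*_\rho>0$, and put $\Delta=B^+-B^-$, which is continuous in $(w,b)$. The optimal value of OP 3 tends to zero as $\lambda\to0$, because a fixed, very negative $b$ makes $\mathrm EV_+$ as small as we wish. So for small $\lambda$, every solution has $B^-\le\mathrm EV_+<L^*_\rho$, and hence $\Delta>0$ by (4). Likewise $\Delta<0$ for $\lambda$ near 1.

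Take a compact interval joining two such values. Over it the solutions are uniformly bounded, and limits of solutions are solutions. Thus the values of $\lambda$ admitting a solution with $\Delta\ge0$ form a closed set, as do those admitting one with $\Delta\le0$. These nonempty sets cover the interval, so they meet. At a common point the solution set is convex, and so it contains a zero of $\Delta$. □

On a sample with $K=\mathcal P_N$ and rational input, this argument becomes a polynomial-time algorithm.

1. Start with $\lambda\in[1/(n+2),\,1-1/(p+2)]$. At the left end, $\lambda\nu^+=(1-\lambda)\nu^-$ forces $\nu^-<1/n$, so $B^-=0$. At the right end, $B^+=0$.
2. Bisect, keeping a solution with $\Delta\ge0$ at the left end and one with $\Delta\le0$ at the right end. Evaluating $\Delta$ requires only sorting the scores.
3. The breakpoints of the optimal value of this parametric LP have polynomial bit length. After polynomially many steps the interval contains at most one, so the two stored solutions are optimal for a common $\lambda$.
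4. Output a zero of $\Delta$ on the segment between them. There $\Delta$ is piecewise linear, with at most $pn+p+n$ breakpoints.

## 4. A Constant-Factor Guarantee

Let $X^\pm$ be log-concave. Then $g$ is log-concave and is continuous on the open interval where it is positive. Put

$$Q=\{U>0,\ V>0\},\qquad \varphi(q)=q+(1-q)\ln(1-q).$$

Suppose that both shares are positive. Then $\Pr(Q)=g(0)>0$. A log-concave variable is constant or atomless, so neither $U$ nor $V$ has an atom at zero. Thus $\omega^+\omega^-=I(Q)$ almost surely in Lemma 2: the product-form dual solution is the distribution of a pair conditioned on $Q$.

**Lemma 4.** *Fix $(w,b,\rho)$ with $B^\pm>0$. Let $D$ be a linear function of $(X^+,X^-)$ with $\Pr(D\ge0\mid Q)\ge q$, where $0<q<1$. Then*
$$\mathrm E(W+D)_+\ge\varphi(q)\min\{B^+,B^-\}.$$

*Proof.* Define
$$g_0(t)=\Pr(U>t,\ V>-t,\ D<0).$$
We have $g_0\le g$ and $g_0(0)\le(1-q)g(0)$. As in (4),
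$$\mathrm E(W+D)_+\ge\mathrm E[W_+I(D\ge0)]=\int_{-\infty}^\infty(g-g_0).\tag{5}$$

By (F1), $g_0$ is log-concave, so it cannot exceed $g_0(0)$ on both sides of zero. Exchanging the roles of $U$ and $V$ if necessary, assume that $g_0(t)\le(1-q)g(0)$ for all $t\ge0$.

The function $H(t)=\int_t^\infty g$ is log-concave, with $H(0)=B^+$ and $H'(0)=-g(0)$. Hence $H(t)\le B^+\exp(-tg(0)/B^+)$. At
$$t_0=\frac{B^+}{g(0)}\ln\frac1{1-q},$$
this gives $H(t_0)\le(1-q)B^+$. The integral in (5) is therefore at least
$$\int_0^{t_0}(g-g_0)\ge qB^+-(1-q)g(0)t_0=\varphi(q)B^+.\qquad\square$$

**Theorem 5.** *Let $X^\pm$ be log-concave. For all $\rho$ and $\lambda$, every solution $(w,b)$ of OP 3 satisfies $\min\{B^+,B^-\}\le26L^*_\rho$. In particular, every centered solution satisfies*
$$L_\rho(w)\le26\,L^*_\rho.\tag{6}$$

*Proof.* We may assume that $B^\pm>0$. Let $w^*$ minimize $L_\rho$ and put $D=-2(w^*-w)\cdot Z$. Then $\mathrm E(W+D)_+=2L^*_\rho$. By (3),
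$$\mathrm E[D\mid Q]=(w^*-w)\cdot(z^--z^+)\ge0.$$
Conditioned on $Q$, the variable $D$ is log-concave, so (F2) gives $\Pr(D\ge0\mid Q)\ge1/e$. Since $\varphi(1/e)=0.0779\ldots>1/13$, Lemma 4 proves the first claim. For a centered solution, (4) gives $B^+=B^-=L_\rho(w)$. □

This replaces the square root in (2) by a linear bound, at the same margin.

**Corollary 6.** *Let $X^\pm$ be log-concave.*

*(a) If $\rho^*$ is an optimal margin in OP 1, every solution centered at $\rho^*$ satisfies $R_{\gamma^*(\nu)}(w)\le26\nu$.*

*(b) If $\alpha>0$, there is a margin $\rho>0$ at which every centered solution satisfies $R(w)\le71\alpha$. If $0\in K$, every sufficiently small $\rho>0$ has this property.*

*Proof.* (a) Write $\gamma^*=\gamma^*(\nu)$. By Markov's inequality and (6),
$$(\rho^*-\gamma^*)R_{\gamma^*}(w)\le L_{\rho^*}(w)\le26L^*_{\rho^*}=26\nu(\rho^*-\gamma^*).$$
This proves the claim if $\rho^*>\gamma^*$. If $\rho^*=\gamma^*$, it gives $L_{\rho^*}(w)=0$, and so $R_{\gamma^*}(w)=0$.

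(b) We may assume that $\alpha<1/71$. Take $\nu=71\alpha/26>e\alpha$. By Lemma 1, the margin $\rho=\rho^*$ is positive and satisfies $L^*_\rho<\nu\rho$. If $0\in K$, scaling the optimal weight vector by $\rho/\rho^*$ gives the same inequality for all $0<\rho\le\rho^*$. For any such $\rho$, (6) yields $R(w)\le L_\rho(w)/\rho<26\nu=71\alpha$. □

## 5. Tuning by Minimizing the Optimal Value

We next consider the rule of [19]. The function $\hat\gamma(\nu^+)$ is not convex in general [19, Fig. 2]. For log-concave distributions, however, it is convex in $\ln\nu^+$, and minimizing it already improves greatly on (2). Put $\ell=\ln(1/\nu)$, and write $F(w,s)$ for $F(w)$ with $\nu^+=e^{-s}$.

**Theorem 7.** *Let $X^\pm$ be log-concave. Then $s\mapsto\hat\gamma(e^{-s})$ is convex on $[0,\ell]$. Let $\hat\gamma$ be its minimum. At every minimizer, OP 2 has a solution $\hat w$ with*
$$R_{\hat\gamma}(\hat w)\le\nu\left(1+\frac{\ell+2}{e^2}\right).\tag{7}$$
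*If $0<\alpha<1/e$, then for a suitable $\nu$ this solution satisfies $R(\hat w)\le\alpha(\ln(1/\alpha)+9)/e$.*

*Proof.* Let $Y$ be log-concave and nonconstant. For $s>0$, the derivative of $C_{e^{-s}}(Y)$ is $\pi_Y(t)/S_Y(t)$, where $S_Y(t)=e^{-s}$. It is positive, and it is nonincreasing by (F1). Thus $F(w,s)$ is concave in $s$, which proves the convexity claim.

The function $F$ is also continuous and convex in $w$. By the minimax theorem, every minimizer $s^+$ of $\hat\gamma(e^{-s})$ belongs to a saddle point $(\hat w,s^+)$. Put
$$s^-=\ell-s^+,\qquad\nu^\pm=e^{-s^\pm},\qquad Y^\pm=\mp\hat w\cdot X^\pm,\qquad c^\pm(s)=C_{e^{-s}}(Y^\pm).$$
Since $s^+$ maximizes $c^+(s)+c^-(\ell-s)$, there is a $\mu\ge0$ such that
$$c^\pm(s)\le c^\pm(s^\pm)+\mu(s-s^\pm)\qquad(s\ge0).$$
At an interior maximum, $\mu$ is the common derivative. At an endpoint, it is the derivative of whichever function is evaluated at $\ell$.

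If $\mu=0$, both $Y^\pm$ are constant and $R_{\hat\gamma}(\hat w)=0$. Otherwise set $A^\pm=1+(Y^\pm-c^\pm(s^\pm))/\mu$, so that
$$R_{\hat\gamma}(\hat w)=\Pr(A^++A^->2).$$
We have $C_{e^{-s}}(A^\pm)\le1+s-s^\pm$, with equality at $s=s^\pm$. Using $\pi_A(x)=\sup_{0<a\le1}a(C_a(A)-x)$ and $1+y\le e^y$, we obtain
$$\pi_{A^\pm}(x)\le\nu^\pm e^{-x},\quad\text{with equality at }x=0.\tag{8}$$
So the log-concave function $e^x\pi_{A^\pm}(x)$ is maximal at zero. It is differentiable for $x\le0$, because $A^\pm$ is atomless or identically 1. Its derivative is zero at the origin and nonnegative to the left, which gives
$$S_{A^\pm}(0)=\nu^\pm,\qquad S_{A^\pm}(x)\le\nu^\pm e^{-x}\quad(x\le0).\tag{9}$$

In particular, $\Pr(A^+>0,A^->0)=\nu$. By (9), integration by parts and (8),
$$\begin{aligned}
\Pr(A^-\le0,\ A^++A^->2)&\le\mathrm E\big[\min\{1,\nu^-e^{(A^+-2)_+}\}-\nu^-\big]\\
&=\int_0^{s^-}\nu^-e^xS_{A^+}(2+x)\,dx\\
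&\le\nu^-\pi_{A^+}(2)+\int_0^{s^-}\nu^-e^x\pi_{A^+}(2+x)\,dx\\
&\le\nu e^{-2}(1+s^-).
\end{aligned}$$
The case $A^+\le0$ is symmetric. Adding the three cases proves (7).

For $\nu>e\alpha$, Lemma 1 gives $\hat\gamma\ge\gamma^*(\nu)>0$, so $R(\hat w)\le R_{\hat\gamma}(\hat w)$. As $\nu\downarrow e\alpha$, the bound (7) tends to $\alpha(\ln(1/\alpha)+1+e^2)/e$, and $1+e^2<9$. □

Neither the logarithm nor its coefficient can be improved, whatever $\nu$ is used.

**Theorem 8.** *For $K=\mathcal P_2$, there is a family of log-concave pairs with $0<\alpha\to0$ such that the following holds. For every $\nu\in(0,1)$, minimizing $\hat\gamma(\nu^+)$ yields the same unique solution $w^0$, and*
$$R(w^0)\ge(1/e-o(1))\,\alpha\ln(1/\alpha).$$

*Proof.* Let $T_1,T_2$ be standard exponentials and $G$ a standard Gaussian, all independent. For $r_1,r_2,\sigma>0$, put $M_i=(T_i-1)/r_i-1$ and
$$X^+=(-M_1,0)+\sigma G\,(r_2,-r_1),\qquad X^-=(0,M_2).$$
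Since $C_{e^{-s}}(T_i)=s+1$, the objective without the Gaussian term is
$$F_0(w,s)=w_1s/r_1+w_2(\ell-s)/r_2-1.$$
Let $w^0=(r_1,r_2)/(r_1+r_2)$ and $s_0=\ell r_1/(r_1+r_2)$. For all $w$ and $s$, both $F_0(w^0,s)$ and $F_0(w,s_0)$ equal $v=\ell/(r_1+r_2)-1$.

The Gaussian term is orthogonal to $w^0$, so $F(w^0,s)=v$. For $w\ne w^0$, it strictly increases the tail mean at $s_0$, by (1) and strict Jensen's inequality. Thus $w^0$ is the unique minimizer of $F(\cdot,s_0)$.

At $w^0$, the maximizing weights in (1) are unique and independent of $G$. Hence $F(\cdot,s)$ and $F_0(\cdot,s)$ have the same gradient there. For $s\ne s_0$, this gradient is nonzero along the simplex, so $\min_wF(w,s)<v$. Therefore $s_0$ is the unique minimizer of $\hat\gamma(e^{-s})$.

Finally,
$$R(w^0)=\Pr(T_1+T_2\ge2+r_1+r_2)=(3+r_1+r_2)e^{-2-r_1-r_2},$$
whereas $R((1,0))\to e^{-1-r_1}$ as $\sigma\to0$. Also $\alpha>0$, since $R$ is continuous and positive on $\mathcal P_2$. Take $r_1=1/r_2\to\infty$, with $\sigma$ small enough that $\alpha\le(1+o(1))e^{-1-r_1}$. The claim follows because $x\ln(1/x)$ is increasing for small $x$. □

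## 6. Square-Root Lower Bounds

Both tuning and an assumption on the distributions are needed. We first show that the $O(\sqrt\alpha)$ bound given by (2) and Lemma 1 is tight.

**Proposition 9.** *For $K=\mathcal P_2$ and $0<\kappa\le1/3$, there are log-concave classes with $\alpha\le9\kappa^2/2$ for which every solution of OP 2 with $\nu^+=\nu^-$ has $R(w)=\kappa$.*

*Proof.* Let $T_1,T_2$ be independent and uniform on $[0,1]$. Put $X^+=(1-\kappa-T_1,0)$ and $X^-=(0,T_2-1+2\kappa)$. For $\nu^\pm=a$,
$$F(w)=C_a(T_1)-1+\kappa w_1+2\kappa w_2.$$
The unique solution is $(1,0)$, with error $\kappa$. The vector $(1/2,1/2)$ has error $\Pr(T_1+T_2\ge2-3\kappa)=9\kappa^2/2$. □

On general samples, no tuning rule avoids this loss.

**Proposition 10.** *For $K=\mathcal P_4$ and each $n\ge5$, there is a sample with $p=n$ and $\alpha\le16/n^2$ such that, for all $\nu^+$ and $\nu^-$, every solution of OP 2 has $R(w)\ge1/n$.*

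*Proof.* Let $f(1)=2$ and $f(i)=-1$ for $i>1$. Let $h(i)=1/20$ for $i\le4$ and $h(i)=-1/10$ for $i>4$. Take
$$x_i^+=-(f(i),0,h(i),0),\qquad x_j^-=(0,f(j),h(j),0).$$
The third feature misranks only the 16 pairs with $i,j\le4$.

Regard $f$ and $h$ as functions of a uniform index. Both are nonincreasing, so their tail means add, and
$$F(w)=w_1C_{\nu^+}(f)+w_2C_{\nu^-}(f)+w_3\big(C_{\nu^+}(h)+C_{\nu^-}(h)\big).$$
If $\max\{\nu^+,\nu^-\}\ge4/n$, one of the first two coefficients is at most $-1/4$, while the third is at least $-1/5$. Otherwise the third is $1/10$, while the coefficient of $w_4$ is zero. So every solution has $w_3=0$.

If $w_1\ge w_2$, then $w\cdot x_1^+=-2w_1\le w\cdot x_j^-$ for all $j$. Otherwise $w\cdot x_1^-=2w_2\ge w\cdot x_i^+$ for all $i$. In both cases at least $n$ pairs are errors. □

## 7. Finite Samples

An empirical distribution is generally not log-concave, but the guarantee survives sampling. Draw $p$ and $n$ independent instances from log-concave $X^+$ and $X^-$. In this section a tilde marks an empirical quantity, and unmarked quantities refer to the true distributions.

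**Theorem 11.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and suppose that*
$$\beta=\frac{CN\ln((p+n)/\delta)}{\min\{p,n\}}\le1.$$
*With probability at least $1-\delta$, for all $\rho$, every centered solution computed from the sample satisfies*
$$L_\rho(w)\le26L^*_\rho\qquad\text{or}\qquad R_\rho(w)\le\beta\ln(e/\beta).$$
*In particular, at the margins given by Corollary 6(b), $R(w)\le\max\{71\alpha,\ \beta\ln(e/\beta)\}$.*

Fix $\varepsilon=10^{-4}$. We use the following uniform estimate, which is proved in the Appendix.

**Lemma 12.** *There is an absolute constant $C_1$ with the following property. Draw $p$ independent copies of a log-concave $X\in\mathbb R^N$. Let $0<\delta\le1/2$ and $C_1N\ln(p/\delta)/p\le\eta\le1$. With probability at least $1-\delta$,*
$$\tilde{\mathrm E}[\omega f_+]\in(1\pm\varepsilon)\,\mathrm E[f_+I(h>0)]$$
*for all affine $f,h$ with $\Pr(f>0,h>0)\ge\eta$ and all weights $I(h>0)\le\omega\le I(h\ge0)$.*

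*Proof of Theorem 11.* For large $C$, we can apply Lemma 12 to each class with $\eta=\varepsilon\beta$ and failure probability $\delta/2$. The choices $f=1$ and $h=1$ cover tail probabilities and hinge losses. Almost surely, each instance lies in the affine hull of the support of its class. Fix a solution $(w,b)$ that is centered on the sample.

Suppose first that $\sup g\le\beta$. If $U$ is constant, letting $t$ increase to its value gives $R_\rho(w)\le\beta$. Otherwise $S_U(U)$ is uniform on $[0,1]$, and
$$R_\rho(w)=\mathrm E\,S_V(-U)\le\int_0^1\min\{1,\beta/x\}\,dx=\beta\ln(e/\beta).$$
So assume that $g(t_1)>\beta$ for some $t_1$. We verify the hypotheses of Lemma 4 in three steps.

*Step 1: the true shares are nearly equal.* We claim that
$$\int_{t_1}^\infty|\tilde g-g|\le6\varepsilon\int_{t_1}^\infty g.$$
For $t\ge t_1$ we have $S_V(-t)>\beta$, so $\tilde S_V(-t)\in(1\pm\varepsilon)S_V(-t)$. This proves the claim if $U$ is constant. Otherwise choose $t_2>t_1$ with $S_U(t_2)=\eta$. On $[t_1,t_2]$ we have $|\tilde g-g|\le3\varepsilon g$. Beyond $t_2$, Lemma 12 and (F1) give
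$$\int_{t_2}^\infty(g+\tilde g)\le3\pi_U(t_2)\le3\eta\,\frac{\pi_U(t_1)}{S_U(t_1)}\le\frac{3\eta}{g(t_1)}\int_{t_1}^\infty g\le3\varepsilon\int_{t_1}^\infty g.$$
Here we used $\int_{t_1}^\infty g\ge\pi_U(t_1)S_V(-t_1)$. This proves the claim, and the same argument applies to the left of $t_1$. Since the empirical shares are equal, (4) yields
$$\min\{B^+,B^-\}\ge(1-6\varepsilon)L_\rho(w)>0.\tag{10}$$
The same estimate shows that the empirical loss is positive.

*Step 2: the event $Q$ is not too rare.* By symmetry, assume that $t_1\ge0$. By (F1), the ratio $g(t)/\int_{-\infty}^tg$ is nonincreasing. With (10), this gives
$$g(0)\ge\frac{g(t_1)B^-}{2L_\rho(w)}\ge\beta/3.$$
So $\Pr(U>0)$ and $\Pr(V>0)$ both exceed $e\eta$.

*Step 3: the optimality condition nearly holds.* Let $w^*$ minimize $L_\rho$. Put $D^\pm=\mp(w^*-w)\cdot X^\pm$ and $D=D^++D^-$. Let $\mu_\pm$ and $\sigma_\pm$ be the mean and standard deviation of $D^\pm$ given $Q$. Let $\omega^\pm$ be the weights of Lemma 2 for the sample. We claim that
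$$\tilde{\mathrm E}[\omega^\pm D^\pm]/\tilde{\mathrm E}\omega^\pm\le\mu_\pm+\frac{\varepsilon}{1-\varepsilon}\sigma_\pm.\tag{11}$$

Consider the positive class and put $f=D^+-\mu_+$. If $\sigma_+=0$, then $f$ vanishes on the affine hull of the support, and (11) is immediate. Otherwise (F2) and Step 2 show that Lemma 12 applies to both $(f,U)$ and $(-f,U)$. Since $\mathrm E[fI(U>0)]=0$, it gives
$$\tilde{\mathrm E}[\omega^+f]\le\varepsilon\,\mathrm E[|f|I(U>0)]\le\varepsilon\sigma_+\Pr(U>0).$$
Also $\tilde{\mathrm E}\omega^+\ge(1-\varepsilon)\Pr(U>0)$, so (11) follows. The negative class is treated in the same way.

By (3), the two left sides of (11) have a nonnegative sum. Given $Q$, the variables $D^\pm$ are independent, so $D$ has standard deviation $\sigma=(\sigma_+^2+\sigma_-^2)^{1/2}$. Thus $\mathrm E[D\mid Q]\ge-2\varepsilon\sigma$. By (F2) and (F3), $\Pr(D\ge0\mid Q)\ge1/e-2\varepsilon$.

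Lemma 4 and (10) now give
$$2L^*_\rho\ge\varphi(1/e-2\varepsilon)(1-6\varepsilon)L_\rho(w)\ge L_\rho(w)/13.$$
The last assertion of the theorem follows because $R\le R_\rho$ for $\rho>0$, and the proof of Corollary 6(b) uses no property of $w$ other than (6). □

## 8. Conclusion and Future Work

For log-concave classes, the square-root loss of the product-form reformulation can be removed by tuning the class balance. Minimizing the optimal value, as in [19], reduces it to a logarithmic factor. Equalizing the shares of the pairwise loss reduces it to a constant.

We have not optimized the constants 26 and 71, and the bound of Theorem 7 is numerically smaller unless $\alpha$ is extremely small. The separation proved between the two rules is therefore asymptotic, and we have not compared them experimentally. It remains to determine the best constant in Theorem 5, and whether a similar rule works for mixtures of log-concave distributions, such as those produced by label noise.

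## Appendix: Proof of Lemma 12

We use a standard bracketing argument. All implied constants are absolute and independent of $C_1$. Restrict to the affine hull of the support and choose coordinates in which $X$ has mean zero and identity covariance. Put $\bar X=(X,1)$. By scaling, we may assume that $f$ and $h$ are inner products of $\bar X$ with unit vectors. Then $\mathrm Ef^2=\mathrm Eh^2=1$.

Let $x=\delta p^{-4}$. The hypotheses imply $p\ge C_1N\ln2$. By Markov's inequality, all sample points satisfy $\|\bar X\|\le1/x$, except with probability at most $p(N+1)x^2\le\delta/2$. Take an $x^2$-net of the unit sphere with at most $(3/x^2)^{N+1}$ points, and let $f',h'$ correspond to the net points nearest to $f,h$. Define
$$\Phi=f_+I(h>0),\qquad\Phi^\pm=(f'\pm2x)_+\,I(h'\pm2x>0).$$
When $\|\bar X\|\le1/x$, we have $|f-f'|\le x$ and $|h-h'|\le x$. Hence $\Phi^-\le\omega f_+\le\Phi^+$ there.

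By (F5), the event
$$\{\|\bar X\|>1/x\}\cup\{|f|\le3x\}\cup\{|h|\le3x\}$$
has probability $O(x)$. Outside it, $\Phi^\pm$ is positive exactly when $\Phi$ is, and $|\Phi^\pm-\Phi|\le3x$. All three variables have bounded second moments, so the Cauchy–Schwarz inequality gives $|\mathrm E\Phi^\pm-\mathrm E\Phi|=O(\sqrt x)=O(p^{-2})$.

Also by (F5), $\Phi>\eta/(2c_0)$ with probability at least $\eta/2$, so $\mathrm E\Phi\ge\eta^2/(4c_0)$. Since $\eta\ge(C_1\ln2)/p$, a sufficiently large $C_1$ ensures that
$$\mathrm E\Phi^\pm\in(1\pm\varepsilon/3)\,\mathrm E\Phi,\qquad\Pr(\Phi^\pm>0)\ge\eta/2.$$

Now fix a bracket $\Psi=\Phi^\pm$ with $r=\Pr(\Psi>0)\ge\eta/2$. Conditioned on $\Psi>0$, it is log-concave, with some mean $\mu$. By (F4), $\mathrm E\Psi^k\le r\,k!\,\mu^k$. Bernstein's inequality [4, Theorem 2.10] therefore gives
$$\Pr\big(|\tilde{\mathrm E}\Psi-\mathrm E\Psi|>(\varepsilon/3)\mathrm E\Psi\big)\le2\exp(-\varepsilon^2p\eta/108).$$
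There are $\exp(O(N\ln(p/\delta)))$ brackets, so for large $C_1$ the total failure probability is at most $\delta/2$. Outside the two failure events, $\tilde{\mathrm E}[\omega f_+]$ lies between $(1-\varepsilon/3)^2\mathrm E\Phi$ and $(1+\varepsilon/3)^2\mathrm E\Phi$. □
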